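# The uniformity principle for independent mean-zero log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Uniformity Principle of Barmish and Lagoa, and its extension by Shapiro to even quasi-concave objective functions, concern symmetric distributions. We prove that the uniform distribution on a box centered at the origin remains the worst case among all distributions on the box with independent, log-concave, mean-zero components, however skewed, and among their mixtures. The objective function may be bounded, even and quasi-concave, or log-concave with barycenter at the origin. The zero-mean condition cannot be dropped, and log-concavity of the data cannot be weakened to unimodality. The proof rests on a correlation inequality for log-concave product measures which requires no symmetry. We also show that Khintchine's family of an origin-symmetric convex body, with scales in $[0,1]^n$, obeys the principle if and only if the body is symmetric in every coordinate hyperplane.

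**Key words.** Worst-case Distribution – Uniformity Principle – Log-concavity – Peakedness – Correlation Inequalities

## 1. Introduction

Suppose that the distribution $\mu$ of the data vector $W\in\mathbb R^n$ of a stochastic program is only known to belong to a family $\mathcal P$. A worst-case distribution for a Borel objective function $g$ is a solution of

$$\operatorname*{Min}_{\mu\in\mathcal P}\ \mathbb E_\mu[g(W)].\tag{1}$$

When $g$ is the indicator of a set, solving (1) amounts to evaluating an ambiguous chance constraint.

Shapiro [12] studied (1) for *Khintchine's family* associated with convex compact sets $K$ and $C$. This family consists of the laws of the componentwise products $UZ$, where $U$ is uniform on $K$ and $Z$ is an independent random vector with values in $C$. For $K=[-1,1]^n$, $C=\times_{i=1}^n[0,b_i]$ and a bounded, even, quasi-concave $g$, he proved that (1) is solved by the uniform distribution on the box

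$$\Xi:=\times_{i=1}^n[-b_i,b_i],\qquad b_i>0.$$

The case of indicator functions and independent symmetric unimodal components is the Uniformity Principle of Barmish and Lagoa [2].

The paper [12] also introduces the family $\mathcal F_U$, in which the components are independent and unimodal with mode $0$ but need not be symmetric. It gives no such principle for $\mathcal F_U$. Indeed, even for indicators of convex sets the worst case then depends on the set, although it can be found among finitely many candidates [7]. Since data are often skewed, we ask how much symmetry the Uniformity Principle really needs.

A function $f:\mathbb R^n\to[0,\infty)$ is *log-concave* if $-\log f$ is convex, the value $+\infty$ being allowed. Such a function is bounded on bounded sets. Consider random vectors $W$ with values in $\Xi$ such that:

- the components $W_i$ are independent and $\mathbb E[W_i]=0$;
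- each $W_i$ has a log-concave density or is identically zero.

We denote by $\mathcal L$ the family of all mixtures of the laws of such vectors. Conditioning on $Z$ shows that $\mathcal L$ contains the family in Shapiro's theorem. It also allows skewed triangular, truncated exponential and truncated normal components, provided that they have mean zero.

Our main result, Theorem 1, is that the principle holds for all of $\mathcal L$. Moreover, for log-concave $g$, evenness can be replaced by a condition on the barycenter. Thus first-moment conditions can take the place of symmetry, both of the data and of the objective function. Theorem 2 deals with the remaining ingredient, the symmetry of $K$.

## 2. Derivations

**Theorem 1.** *Let $g:\Xi\to\mathbb R$ be a Borel function which is either*

(i) *bounded, even and quasi-concave, or*

(ii) *log-concave, with $\int_\Xi w\,g(w)\,dw=0$.*

*Then the uniform distribution on $\Xi$ solves problem* (1) *for $\mathcal P=\mathcal L$.*

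In particular, if $W$ has its law in $\mathcal L$ and $U$ is uniform on $\Xi$, then

$$\mathbb P\Big(\Big\|\sum_i W_iv_i\Big\|>t\Big)\le \mathbb P\Big(\Big\|\sum_i U_iv_i\Big\|>t\Big)$$

for all $t\ge0$ and all vectors $v_1,\dots,v_n$ in any normed space.

In the symmetric case one changes the components one at a time, using the fact that the marginal of $g$ in the next coordinate is even. Once a skewed component has been inserted, that marginal need not be even, or even centered. We therefore work with a quantity which is unchanged when a measure is recentered by an exponential factor. For a finite measure $\sigma$ on $\mathbb R^n$ having a density, put

$$B(\sigma):=\inf_{y\in\mathbb R^n}\int e^{\langle y,w\rangle}\,d\sigma(w).$$

Clearly $B(\sigma)\le\sigma(\mathbb R^n)$. We use three further properties.

- **(B1)** If $\int w\,d\sigma(w)=0$, then $B(\sigma)=\sigma(\mathbb R^n)$. This follows from $e^t\ge1+t$.
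- **(B2)** If $\sigma\{w:\langle u,w\rangle>0\}=0$ for some $u\ne0$, then $B(\sigma)=0$. To see this, take $y=ku$ and let $k\to\infty$.
- **(B3)** $B(\sigma_1\otimes\dots\otimes\sigma_n)=B(\sigma_1)\cdots B(\sigma_n)$.

We write $f\sigma$ for the measure with density $f$ relative to $\sigma$. Theorem 1 will be derived from the following inequality.

**Proposition 1.** *Let $\pi=\pi_1\otimes\dots\otimes\pi_n$, where each $\pi_i$ is a finite measure on $\mathbb R$ with a log-concave density. Let $f(w)=\prod_i f_i(w_i)$ be $\pi$-integrable, with each $f_i$ log-concave, and let $g$ be a bounded log-concave function on $\mathbb R^n$. Then*

$$B(fg\pi)\,B(\pi)\ \ge\ B(f\pi)\,B(g\pi).\tag{2}$$

Its proof requires three lemmas. The first is known (see [14] and [3, Theorem 1.2]), and we include its short proof.

**Lemma 1.** *Let $\sigma$ and $q\sigma$ be probability measures on a compact interval $I$ with the same mean, where $q$ is log-concave. Then $\int vq\,d\sigma\le\int v\,d\sigma$ for every convex $v:\mathbb R\to\mathbb R$.*

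*Proof.* The set $J:=\{t\in I:q(t)\ge1\}$ is a nonempty interval. Let $\ell$ be the affine function that agrees with $v$ at the endpoints of $J$, or a supporting line of $v$ at $J$ if $J$ is a point. Then $v\le\ell$ on $J$ and $v\ge\ell$ outside $J$, so $(q-1)(v-\ell)\le0$ on $I$. Integrate, and note that $\int(q-1)\ell\,d\sigma=0$. □

**Lemma 2.** *Let $\sigma$ be a finite measure with a density on a compact interval, and let $f,h$ be log-concave functions on $\mathbb R$. Then*

$$B(fh\sigma)\,B(\sigma)\ \ge\ B(f\sigma)\,B(h\sigma).\tag{3}$$

*Proof.* By (B2) we may assume that $f\sigma$, and hence $\sigma$, gives positive mass to both open half-lines.

Suppose first that $h=e^{-v}$ with $v:\mathbb R\to\mathbb R$ convex. For $\tau\in\{\sigma,f\sigma\}$ consider the smooth function

$$L_\tau(s,y):=\log\int e^{yt-sv(t)}\,d\tau(t).$$

Its second derivative in $y$ is the variance of a nondegenerate distribution, and so is positive. Also $L_\tau(s,y)\to\infty$ as $|y|\to\infty$. Hence $L_\tau(s,\cdot)$ has a unique minimizer $y_\tau(s)$, which is smooth in $s$ by the implicit function theorem.

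Let $\tau_s$ be the probability measure proportional to $e^{y_\tau(s)t-sv(t)}d\tau(t)$. The condition $\partial_yL_\tau(s,y_\tau(s))=0$ says that $\tau_s$ has mean zero. It also gives

$$\frac{d}{ds}\log B(h^s\tau)=\frac{d}{ds}L_\tau\big(s,y_\tau(s)\big)=-\int v\,d\tau_s .$$

The density of $(f\sigma)_s$ relative to $\sigma_s$ has the form $c_1f(t)e^{c_2t}$, and so is log-concave. Both measures have mean zero. By Lemma 1,

$$\frac{d}{ds}\log\frac{B(h^sf\sigma)}{B(h^s\sigma)}=\int v\,d\sigma_s-\int v\,d(f\sigma)_s\ \ge\ 0 .$$

Comparing $s=0$ with $s=1$ gives (3).

Now let $h\not\equiv0$ be arbitrary. After changing $h$ at no more than two points, $v:=-\log h$ is proper, convex and lower semicontinuous. It is therefore the limit of an increasing sequence of finite convex functions $v_k$. For $\tau\in\{\sigma,f\sigma\}$, dominated convergence gives

$$\lim_k B(e^{-v_k}\tau)=\inf_y\,\inf_k\int e^{yt-v_k(t)}\,d\tau(t)=B(h\tau).$$

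Thus (3) passes to the limit. □

**Lemma 3.** *Let $\sigma$ be a finite measure with a density on $\mathbb R^n$, and let $\sigma^k$ be its restriction to $[-k,k]^n$. Then $B(\sigma^k)\to B(\sigma)$.*

*Proof.* The sequence $B(\sigma^k)$ is nondecreasing and bounded by $B(\sigma)$. By (B2) we may assume that every half-space $\{w:\langle u,w\rangle>0\}$, $u\neq0$, has positive mass. Choose $y_k$ such that

$$\int e^{\langle y_k,w\rangle}d\sigma^k(w)\le B(\sigma^k)+1/k.$$

If $|y_k|\to\infty$ and $y_k/|y_k|\to u$ along a subsequence, then these integrals tend to infinity by Fatou's lemma, which is impossible. So a subsequence of $(y_k)$ converges to some $y$, and Fatou's lemma yields

$$B(\sigma)\le\int e^{\langle y,w\rangle}d\sigma(w)\le\lim_kB(\sigma^k).\qquad\square$$

*Proof of Proposition 1.* By Lemma 3, applied to the four measures in (2), we may assume that each $\pi_i$ has compact support. If some $B(f_i\pi_i)$ vanishes, then so does the right side of (2). Otherwise $B(\pi_i)>0$ as well, since $f_i$ is bounded on the support of $\pi_i$. Put $r_i:=B(f_i\pi_i)/B(\pi_i)$ and

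$$\nu^j:=f_1\pi_1\otimes\dots\otimes f_j\pi_j\otimes\pi_{j+1}\otimes\dots\otimes\pi_n,\qquad j=0,\dots,n,$$

and let $\nu^j_i$ be the $i$-th factor of $\nu^j$.

Fix $j\ge1$ and numbers $y_i$, $i\ne j$. Define

$$h(w_j):=\int g(w)\prod_{i\ne j}e^{y_iw_i}\,d\nu^j_i(w_i).$$

This function is finite. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa [11]). Hence Lemma 2 gives $B(f_jh\pi_j)\ge r_jB(h\pi_j)$.

The measures $\nu^j$ and $\nu^{j-1}$ differ only in the $j$-th factor. Taking the infimum over the $y_i$, $i\ne j$, we therefore obtain

$$B(g\nu^j)\ge r_j\,B(g\nu^{j-1}).$$

It follows that $B(fg\pi)\ge r_1\cdots r_n\,B(g\pi)$, which is (2) by (B3). □

**Corollary 1.** *In the setting of Proposition 1, suppose that $\pi$ and $\mu:=f\pi$ are probability measures, and let $m$ be the mean of $\mu$. Then*

$$\mathbb E_\mu[g(W)]\cdot\inf_y\mathbb E_\pi\big[e^{\langle y,W-m\rangle}\big]\ \ge\ \inf_y\mathbb E_\pi\big[g(W)e^{\langle y,W-m\rangle}\big].\tag{4}$$

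*In particular, if $\mathbb E_\pi[(W-m)g(W)]=0$, then $\mathbb E_\mu[g(W)]\ge\mathbb E_\pi[g(W)]$.*

*Proof.* After a translation, $m=0$. Then $B(f\pi)=1$ by (B1), and $B(fg\pi)\le\mathbb E_\mu[g(W)]$, so (2) implies (4). For the last assertion use $B(\pi)\le1$ and apply (B1) to $g\pi$. □

*Proof of Theorem 1.* The uniform distribution $\pi$ on $\Xi$ belongs to $\mathcal L$. Since expectations are linear in the distribution, it suffices to show that $\mathbb E[g(W)]\ge\int g\,d\pi$ for the vectors $W$ with independent components used to define $\mathcal L$.

Assume (ii) and extend $g$ by zero outside $\Xi$. If every $W_i$ has a density, the law of $W$ is $f\pi$ with $f$ as in Proposition 1. Corollary 1 with $m=0$ then gives the claim.

Suppose that some components are identically zero. We may assume that $\int g\,d\pi>0$. Replace those components by independent variables uniform on $[-\varepsilon,\varepsilon]$. The origin is the barycenter of $g\pi$, so it is interior to the convex set $D:=\{g>0\}$. Consequently the boundary of $D$ meets each coordinate subspace $E$ in the relative boundary of $D\cap E$, and $W$ lies on it with probability zero. Off the boundary of $D$ the function $g$ is continuous. The claim follows by bounded convergence as $\varepsilon\downarrow0$.

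Under (i) we pass to level sets, as in [12]. Adding a constant, assume that $g\ge0$. Each set $S_t:=\{w\in\Xi:g(w)\ge t\}$ is convex and symmetric, so its indicator satisfies (ii). Integrating $\mathbb P(W\in S_t)\ge\pi(S_t)$ over $t>0$ finishes the proof. □

The following examples, in which $b_i=1$ and $U$ is uniform on $\Xi$, show the role of the hypotheses.

*The means must vanish.* Let the $W_i$ be independent and identically distributed with mean $m\ne0$, and let $S:=\{w:|\sum_iw_i|\le n|m|/2\}$. By the law of large numbers, $\mathbb P(W\in S)\to0$ and $\mathbb P(U\in S)\to1$. Thus the powers of a log-concave distribution on $[-1,1]$ satisfy the inequality of Theorem 1 in every dimension *if and only if* that distribution has mean zero.

*Unimodality is not enough, even if the mean and the mode both vanish.* Let $0<\alpha<1$, and let $W_1,W_2$ be independent with density

$$p:=\frac{1}{\alpha(1+\alpha)}\mathbb 1_{[-\alpha,0)}+\frac{\alpha}{1+\alpha}\mathbb 1_{[0,1]}.$$

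The law of $(W_1,W_2)$ belongs to $\mathcal F_U$ and has mean zero. The density of $W_1+W_2$ is continuous, with value $\int p(t)p(-t)dt=2\alpha/(1+\alpha)^2$ at zero. Hence

$$\lim_{t\downarrow0}\frac{\mathbb P(|W_1+W_2|\le t)}{\mathbb P(|U_1+U_2|\le t)}=\frac{4\alpha}{(1+\alpha)^2},$$

which is less than one and can be arbitrarily small.

*The barycenter condition in* (ii) *cannot be dropped.* For $g(w)=e^{w_1}$ and $W\equiv0$ we have $\mathbb E[g(W)]=1<\mathbb E[g(U)]$.

When the mean of the data is not the barycenter of $g$, inequality (4) with $\pi$ uniform still applies. For independent components with log-concave densities on the box, it bounds the probability of any convex set from below using only their means. Other choices of $\pi$ give a uniformity principle on a domain with no center of symmetry.

**Corollary 2.** *Let $X_1,\dots,X_n$, $n\ge2$, be independent nonnegative random variables with log-concave densities and a common mean. Let $A$ be a convex subset of the simplex $\Delta:=\{p\in\mathbb R^n_+:\sum_ip_i=1\}$ with positive $(n-1)$-dimensional volume and centroid $(1/n,\dots,1/n)$. Then*

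$$\mathbb P\Big(\frac{X}{X_1+\dots+X_n}\in A\Big)\ \ge\ \frac{\operatorname{vol}(A)}{\operatorname{vol}(\Delta)},$$

*with equality when the $X_i$ are exponential.*

*Proof.* Rescale so that $X$ has mean $m=(1,\dots,1)$, and let $\pi$ be the product of standard exponential distributions. The law of $X$ is $f\pi$, where $f_i(t)$ is $e^t$ times the density of $X_i$. Let $g$ be the indicator of the convex cone $\{rp:r>0,\ p\in A\}$.

Under $\pi$, the sum $R:=\sum_iW_i$ has mean $n$ and is independent of $W/R$, which is uniform on $\Delta$. Therefore $\mathbb E_\pi[g(W)]=\operatorname{vol}(A)/\operatorname{vol}(\Delta)$ and $\mathbb E_\pi[Wg(W)]=m\,\mathbb E_\pi[g(W)]$. Now apply Corollary 1. □

We turn to Khintchine's families in which $K$ is not a cube, so that the components of $U$ may be dependent. A set is *unconditional* if it is symmetric in every coordinate hyperplane.

**Theorem 2.** *Let $K=-K$ be a convex compact set with nonempty interior, and let $\mathcal P$ be Khintchine's family associated with $K$ and $C=[0,1]^n$. The following are equivalent.*

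(a) *$K$ is unconditional.*

(b) *The uniform distribution on $K$ solves* (1) *for every log-concave Borel function $g$ on $\mathbb R^n$ with $\int_Kw\,g(w)\,dw=0$.*

(c) *The uniform distribution on $K$ solves* (1) *for every bounded, even, quasi-concave Borel function $g$ on $\mathbb R^n$.*

We use Ball's functional form of Busemann's theorem ([1]; see [4, Section 2.5] for functions that are not even). It states that if $F$ is an integrable log-concave function with $F(0)>0$, then $x\mapsto\int_0^\infty F(sx)\,ds$ has convex superlevel sets. Below we write $w=(w_1,w')$ and denote Lebesgue measure on $K$ by $\lambda$.

**Lemma 4.** *Let the convex body $K$ be symmetric in the hyperplane $w_1=0$. Let $h$ be log-concave on $\mathbb R^n$, let $0\le\theta<1$, and put $h_\theta(w):=h(\theta w_1,w')$. Then $B(h_\theta\lambda)\ge B(h\lambda)$.*

*Proof.* We may assume that $\gamma:=B(h\lambda)>0$ and that $h$ vanishes outside a cube $[-k,k]^n\supset K$. Fix $y=(y_1,y')$ and set

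$$F(s,t):=\int\mathbb 1_K(s,u)\,h(t,u)\,e^{\langle y',u\rangle}du,\qquad\varphi(s):=F(s,s).$$

The function $F$ is even in $s$, has bounded support, and is log-concave by Prékopa's theorem. Moreover,

$$\int\varphi(s)e^{as}ds\ge\gamma\quad\text{for all }a\in\mathbb R.\tag{5}$$

By (B2), $\varphi$ has positive integral over both half-lines. In particular $F(0,0)>0$.

For $c\in\mathbb R$ put

$$F_c(s,t):=F(s,t)e^{y_1s+c(t-\theta s)},\qquad P_\pm(r):=\int_0^\infty F_c(\pm s,\pm rs)\,ds,\qquad P:=P_++P_-.$$

Since $F$ is even in $s$,

$$P_\pm(1)=\int_0^\infty\varphi(\pm s)e^{\pm(y_1+(1-\theta)c)s}ds,\qquad P_\pm(-1)=\int_0^\infty\varphi(\mp s)e^{\pm(y_1-(1+\theta)c)s}ds.$$

Thus $P(1)\ge\gamma$ and $P(-1)\ge\gamma$ by (5).

As $c$ runs from $-\infty$ to $+\infty$, the ratio $P_+(1)/P(1)$ moves continuously from $0$ to $1$, while $P_+(-1)/P(-1)$ moves from $1$ to $0$. Choose $c$ so that the two ratios have a common value $\beta$. Then

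$$P_+(r)\ge\beta\gamma\quad\text{and}\quad P_-(r)\ge(1-\beta)\gamma$$

for $r=\pm1$. By Ball's theorem applied to $F_c$, both inequalities hold for $r=\theta$ as well. Adding them, we get

$$\int h_\theta(w)e^{\langle y,w\rangle}d\lambda(w)=P(\theta)\ge\gamma.$$

Since $y$ was arbitrary, the lemma follows. □

*Proof of Theorem 2.* Assume (a), let $g$ be as in (b), and let $z\in[0,1]^n$. Applying Lemma 4 in each coordinate and then (B1), we obtain

$$\int_Kg(zw)\,dw\ \ge\ B\big(g(z\,\cdot)\lambda\big)\ \ge\ B(g\lambda)=\int_Kg(w)\,dw.$$

Conditioning on $Z$ gives (b). Passing to level sets shows that (b) implies (c).

Assume (c), and let $U$ be uniform on $K$. Take $Z\equiv(0,1,\dots,1)$ and

$$g(w):=\exp\big\{-\kappa(\delta w_1+\langle a,w'\rangle)^2\big\},\qquad\kappa>0,\ \delta\in\mathbb R,\ a\in\mathbb R^{n-1}.$$

By (c), $\mathbb E[g(U)]$ is maximal at $\delta=0$ as a function of $\delta$. Differentiating gives

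$$\mathbb E\big[U_1\langle a,U'\rangle e^{-\kappa\langle a,U'\rangle^2}\big]=0.$$

Expansion in powers of $\kappa$ shows that $\mathbb E[U_1\langle a,U'\rangle^k]=0$ for odd $k$. For even $k\ge0$ this holds because $K=-K$. Powers of linear forms span the polynomials and $U'$ is bounded, so $\mathbb E[U_1\mid U']=0$.

Hence almost every chord of $K$ parallel to the first axis has its midpoint in the hyperplane $w_1=0$. The convex body $K$ and its reflection in this hyperplane thus differ by a null set, and so they coincide. The same argument applies to every coordinate. □

We close by relating these results to earlier work. For symmetric unimodal factors, comparisons of product measures on symmetric convex sets go back to Kanter [6]. For Gaussian measure, Szarek and Werner [13] replaced symmetry by a barycenter condition in the correlation inequality for a convex set and a strip. Their theorem follows from Corollary 1 with $n=1$, applied to a marginal of the set. Nakamura and Tsuji [10] extended it to two arbitrary convex sets with the same barycenter, and a tilted Gaussian inequality based on convex order appears in [15]. Proposition 1 requires one of the two functions to be a product, but it holds for every log-concave product measure, including the uniform one. Covariance inequalities for general product measures were obtained in [3]. In several dimensions they assume sign conditions on mixed derivatives or coordinatewise symmetry, neither of which is needed here.

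For identically distributed $X_i$ and permutation-invariant $A$, Corollary 2 also follows from the majorization results of [8]. The implication from (a) to (c) in Theorem 2 can alternatively be deduced from the convexity theorem for symmetric shadow systems in [5]. The device of equalizing two ratios, which removes the symmetry of $h$ in Lemma 4, is borrowed from Meyer and Reisner [9].
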